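# Broadcasting on Trees Near Criticality: A Short Proof of the Gaussian Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A uniform bit is sent down a $d$-ary tree, with $d\ge2$ fixed, through binary symmetric channels of crossover probability $\delta$. Yu and Polyanskiy proved that as $\delta$ increases to the reconstruction threshold, every non-trivial symmetric fixed point of belief propagation becomes Gaussian after rescaling, with an explicit variance and with locally uniform convergence of moment-generating functions on the complex plane. We give a short, self-contained proof of their theorem. The main step shows that the moment-generating function $M$ of such a fixed point satisfies $M(s)\le M(s/\sqrt d)^d$ for $s\geq0$, the one-sided form of the functional equation of a centered Gaussian. This makes the fixed point subgaussian at its own scale, and the limit then follows from the classical central limit theorem. No induction over moments is needed. The identity for the mean, which yields the inequality, also determines the variance.**

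## I. Introduction

Fix an integer $d\ge2$ and $\delta\in(0,\frac12)$. The root of the infinite $d$-ary tree carries a uniform bit $X_0$. Every other vertex copies the bit of its parent and flips it with probability $\delta$, independently across edges. Write $X_{L_h}$ for the bits at depth $h$. Let $P(\delta)$ and $I(\delta)$ be the limits, as $h\to\infty$, of the least probability of error in guessing $X_0$ from $X_{L_h}$ and of the mutual information $I(X_0;X_{L_h})$ in nats.

By [1], [2], $I(\delta)>0$ exactly when $\delta<\delta_{\rm c}\triangleq\frac12(1-d^{-1/2})$. We study the regime in which $\tau\triangleq\delta_{\rm c}-\delta$ decreases to $0$. Gu, Roozbehani and Polyanskiy [3] conjectured how $I$ and $P$ scale in this regime for the binary tree. Jain, Koehler, Liu and Mossel [4] proved asymptotic normality, in Wasserstein distance, of the posterior mean given noiseless leaves. Yu and Polyanskiy [5] obtained a Gaussian limit in a stronger sense and for every non-trivial symmetric fixed point of belief propagation (BP). They also computed its variance and settled the conjectures. This note gives a simpler proof of their theorem.

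### A. BP recursion

Put $\theta\triangleq1-2\delta=d^{-1/2}+2\tau$ and
$$F(r)\triangleq2\tanh^{-1}\Big(\theta\tanh\frac r2\Big).$$
Let $R_{(h)}$ be the log-likelihood ratio of $X_0=0$ against $X_0=1$ given $X_{L_h}$, distributed conditionally on $X_0=0$. By Bayes' rule, $R_{(h+1)}$ has the law of $\sum_{u=1}^dZ_uF(\tilde R_u)$. Here the $\tilde R_u$ are copies of $R_{(h)}$, the $Z_u$ are signs with mean $\theta$, and all of these variables are independent.

**Definition 1.** The law $\mu$ of a real random variable $R$ is a *BP fixed point* if
$$R\overset{(d)}{=}\sum_{u=1}^dZ_uF(\tilde R_u),\tag{1}$$
where $\tilde R_u\sim\mu$, the $Z_u$ are signs with mean $\theta$, and all of them are independent. The law is *symmetric* if $d\mu(r)=e^r\,d\mu(-r)$, and *non-trivial* if $\mu(\{0\})<1$.

The following known fact connects fixed points to $P$ and $I$. We use it only for Corollary 1.

**Proposition 1** ([1]; [6, Theorem 1]). *For $0<\tau<\delta_{\rm c}$, the laws of $R_{(h)}$ are symmetric and converge weakly to a non-trivial symmetric BP fixed point.*

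## II. Main Results

**Theorem 1** (Yu and Polyanskiy [5]). *Fix $d\ge2$ and $\tau_0\in(0,\delta_{\rm c})$. For each $\tau\in(0,\tau_0)$, let $R_\tau$ be distributed according to any non-trivial symmetric BP fixed point, and set $A_\tau=R_\tau/\sqrt\tau$. There is a constant $C=C(d,\tau_0)$ such that*
$$\big|\mathbb E[e^{zA_\tau}]\big|\le e^{C(1+(\Re z)^2)}\qquad(z\in\mathbb C).\tag{2}$$
*Hence the entire functions $z\mapsto\mathbb E[e^{zA_\tau}]$ are uniformly bounded on each strip $|\Re z|<a$ and form a normal family on $\mathbb C$. As $\tau\to0^+$,*
$$\frac{\mathbb E[R_\tau^2]}{\tau}\to\sigma^2\triangleq\frac{16d\sqrt d}{d-1}\qquad\text{and}\qquad\mathbb E[e^{zA_\tau}]\to e^{\sigma^2z^2/2},\tag{3}$$
*the second limit being uniform on compact subsets of $\mathbb C$.*

Non-trivial symmetric fixed points are now known to be unique [6]. The proof of Theorem 1 does not use this.

**Corollary 1** ([5]). *For fixed $d\ge2$, as $\tau\to0^+$,*
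$$I(\delta)=\frac{2d\sqrt d}{d-1}\,\tau+o(\tau),\qquad P(\delta)=\frac12-\sqrt{\frac{2d\sqrt d}{\pi(d-1)}}\,\sqrt\tau+o(\sqrt\tau).$$

*Remark 1 (what is simplified).* The proof in [5] finds the asymptotics of all even moments by two inductions over a multinomial expansion. It then expands the recursion for the second moment to find $\sigma^2$. Finally, it bounds $M(s)=\mathbb E[e^{sR_\tau}]$ separately on three ranges of $s$. That last step compares $F$ with its tangent at the origin, which gives $M(s)\le M(\theta s)^d$ for $s\ge0$. Since $d\theta^2>1$, each iteration of this inequality loses a factor against the quadratic bound that is wanted.

We compare $F$ instead with the line of slope $1/(d\theta)$. This line does not dominate $F$ pointwise, but Lemma 2 shows that it does so in exponential mean. Its slope is below $d^{-1/2}$, so iteration loses nothing. The moment inductions, the second-moment recursion and the three ranges all become unnecessary.

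*Remark 2 (what is borrowed).* The properties of $F$, the symmetrization rule and the identity for the mean in Section III-A appear in Pemantle and Peres [7, Sections 4 and 5] and in [5]. Lemma 1 is essentially the fixed-point form of [7, Lemma 5.3]. The idea of iterating an inequality for $M$ is from [5, Lemma 4]. Reading the linearized equation as a central limit theorem is the heuristic of [5, Remark 2], it underlies [4], and it goes back to Pólya's characterization of the normal law [8]. The slope $1/(d\theta)$ is the normalization of the Kesten–Stigum martingale [1], and the single-crossing device in Lemma 2 is classical [9]. Lemma 2 itself, and its use in place of the moment method, are new as far as we know.

## III. Proof of Gaussian Limit

We write $R=R_\tau$, $v=\mathbb E[R^2]$ and $M(z)=\mathbb E[e^{zR}]$. Non-triviality means that $v>0$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ and $\tau_0$ and may change from line to line. The symbol $o(1)$ refers to $\tau\to0^+$.

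### A. The mean identity

The parameter $\theta$ stays in a compact subinterval of $(0,1)$, and $|F|\le2\tanh^{-1}\theta$. So (1) gives $|R|\le b$ for a constant $b=b(d,\tau_0)$. From
$$F'(r)=\frac{\theta}{1+(1-\theta^2)\sinh^2(r/2)}$$
we see that the odd function $F$ is increasing, that it is concave on $[0,\infty)$, and that for $0\le r\le b$,
$$c\,r^3\le\theta r-F(r)=\frac{\theta(1-\theta^2)}{12}\,r^3+O(r^5).\tag{4}$$

Symmetry says that the measure $(1-\tanh\frac r2)\,d\mu(r)=2\,d\mu(r)/(1+e^r)$ is even. This gives the *symmetrization rule*
$$\mathbb E[g(R)]=\mathbb E\big[g(R)\tanh\tfrac R2\big]\qquad\text{for odd, locally bounded, Borel }g.\tag{5}$$
In particular, $\mathbb E[g(R)]\ge0$ if in addition $g\ge0$ on $[0,\infty)$. Taking $g(r)=\sinh(sr)$ shows that $M(-s)\le M(s)$ for $s\ge0$. Taking $g(r)=r$ shows that $M'(0)\ge0$, so the convex function $M$ is nondecreasing on $[0,\infty)$.

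Now take expectations in (1) to get $\mathbb E[R]=d\theta\,\mathbb E[F(R)]$. Put
$$\kappa\triangleq\frac1{d\theta}<\frac1{\sqrt d},\qquad\Delta(r)\triangleq F(r)-\kappa r.$$
Then $\mathbb E[\Delta(R)]=0$, and (5) turns this into the *mean identity*
$$\mathbb E\big[\Delta(R)\tanh\tfrac R2\big]=0.\tag{6}$$
Equivalently,
$$(\theta-\kappa)\,\mathbb E\big[R\tanh\tfrac R2\big]=\mathbb E\big[(\theta R-F(R))\tanh\tfrac R2\big].\tag{7}$$
The coefficient $\theta-\kappa=2\tau\big(1+\frac1{\theta\sqrt d}\big)$ lies in $(0,4\tau)$ and equals $4\tau(1+o(1))$.

**Lemma 1.** $v\le C\tau$.

*Proof.* The left side of (7) is at most $2\tau v$. By (4) and $|R|\le b$, the right side is at least $c\,\mathbb E[R^4]\ge cv^2$. Divide by $v$. □

### B. Subgaussianity

**Lemma 2.** *For all $s\ge0$, $\;M(s)\le M(s/\sqrt d)^d$.*

*Proof.* We have $\mathbb E[\sinh(sF(R))]\ge0$ by (5), so (1) gives
$$M(s)^{1/d}=\mathbb E[\cosh(sF(R))]+\theta\,\mathbb E[\sinh(sF(R))]\le\mathbb E[e^{sF(R)}].$$
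The inequality $e^{-x}\ge1-x$ gives $e^{s\kappa r}\ge e^{sF(r)}(1-s\Delta(r))$, and therefore
$$\mathbb E[e^{sF(R)}]\le M(\kappa s)+s\,\mathbb E[\Delta(R)e^{sF(R)}].$$
Since $M(\kappa s)\le M(s/\sqrt d)$, it remains to show that $\mathbb E[\Delta(R)e^{sF(R)}]\le0$.

Applying (5) to the odd function $\Delta\cosh(sF)$, we get
$$\mathbb E[\Delta(R)e^{sF(R)}]=\mathbb E\big[\Delta(R)\tanh\tfrac R2\cdot H(R)\big],\qquad H(r)\triangleq\cosh(sF(r))+\frac{\sinh(sF(r))}{\tanh(r/2)},$$
where $H$ is extended continuously to $r=0$. The function $H$ is even and nondecreasing in $|r|$. Indeed, with $y=F(|r|)$ we have $\tanh\frac y2=\theta\tanh\frac{|r|}2$, so
$$H(r)=\cosh(sy)+\theta\cdot\frac{\sinh(sy)}{y}\cdot\frac{y}{\tanh(y/2)},$$
and each of the three functions of $y>0$ displayed here is nonnegative and nondecreasing.

On $[0,\infty)$ the function $\Delta$ is concave, leaves $0$ with slope $\theta-\kappa>0$, and tends to $-\infty$. So there is $r_0>0$ such that the even function $\Delta(r)\tanh\frac r2$ is nonnegative for $|r|\le r_0$ and nonpositive for $|r|\ge r_0$. Hence, for every $r$,
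$$\Delta(r)\tanh\tfrac r2\cdot H(r)\le\Delta(r)\tanh\tfrac r2\cdot H(r_0).$$
At $r=R$ the right side has mean zero by (6). □

**Lemma 3.** *For all $z\in\mathbb C$,*
$$|M(z)|\le\exp\big(Cv\,(1+(\Re z)^2)\big).\tag{8}$$

*Proof.* Put $s=|\Re z|$, and let $n\ge0$ be the least integer with $s\le d^{n/2}$. Then $d^n\le1+ds^2$. Applying Lemma 2 $n$ times gives
$$|M(z)|\le M(s)\le M(sd^{-n/2})^{d^n}\le M(1)^{1+ds^2}.$$
By (5) and $|R|\le b$, we have $M(1)=\mathbb E[\cosh R+\sinh R\,\tanh\frac R2]\le1+Cv$. □

### C. Proofs of the Theorem and Corollary

*Proof of Theorem 1.* The bound (2) follows from (8) at $z/\sqrt\tau$ together with Lemma 1. Montel's theorem then gives normality of the family.

*The limit law.* Let $B_\tau=R/\sqrt v$. By (8), the expectations $\mathbb E[e^{\pm B_\tau}]$ are bounded uniformly in $\tau$. So the family $(B_\tau)$ is tight and each of its powers is uniformly integrable. Let $B$ be a weak limit along a sequence $\tau\to0^+$. Then $\mathbb E[B^2]=1$.

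Lemma 1 gives $v\to0$. By (5),
$$\big|\mathbb E[\sin(tB_\tau)]\big|\le\mathbb E\big|\tanh\tfrac R2\big|\le\tfrac12\sqrt v\to0\qquad(t\in\mathbb R),$$
so $B$ and $-B$ have the same law. By (4), $F(R)/\sqrt v=\theta B_\tau+O(v|B_\tau|^3)$, and the error term tends to $0$ in probability. Divide (1) by $\sqrt v$ and pass to the limit. The independent signs are absorbed because the law of $B$ is even, and we obtain
$$B\overset{(d)}{=}\frac{B_1+\dots+B_d}{\sqrt d}$$
with $B_u$ independent copies of $B$. By iteration, $B$ has the law of $d^{-n/2}(B_1+\dots+B_{d^n})$ for every $n$. The central limit theorem forces $B\sim\mathcal N(0,1)$. Thus $B_\tau\to\mathcal N(0,1)$ in law and in all absolute moments.

*The variance.* We now have $\mathbb E[R^4]=(3+o(1))v^2$ and $\mathbb E[R^6]=O(v^3)$. Expanding the two sides of (7) by means of (4) and $\tanh\frac r2=\frac r2+O(|r|^3)$ gives
$$4\tau\cdot\frac v2\,(1+o(1))=\frac{\theta(1-\theta^2)}{24}\cdot3v^2\,(1+o(1)).$$
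Since $v>0$ and $\theta\to d^{-1/2}$, it follows that
$$\frac v\tau\to\frac{16}{d^{-1/2}(1-d^{-1})}=\sigma^2.$$

Consequently $A_\tau=\sqrt{v/\tau}\,B_\tau\to\mathcal N(0,\sigma^2)$ in law. For each $z$, the variables $e^{zA_\tau}$ are bounded in $L^2$ by (2), so their means converge to $e^{\sigma^2z^2/2}$. By Vitali's theorem, pointwise convergence of a locally bounded family of holomorphic functions is uniform on compact sets. This proves (3). □

*Proof of Corollary 1.* At depth $h\ge1$, the mutual information is $\mathbb E[\frac12R_{(h)}-\ln\cosh\frac12R_{(h)}]$ and the probability of error is $\frac12-\frac12\mathbb E[\operatorname{sgn}R_{(h)}]$. The laws of $R_{(h)}$ are symmetric and supported in $[-b,b]$. Apply (5) to the odd terms, after which both integrands are continuous, and let $h\to\infty$ using Proposition 1. For the limiting fixed point $R$ this yields
$$I(\delta)=\mathbb E\big[\tfrac R2\tanh\tfrac R2-\ln\cosh\tfrac R2\big]=\frac v8+O(v^2),$$
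$$P(\delta)=\frac12-\frac12\,\mathbb E\big|\tanh\tfrac R2\big|=\frac12-\frac{\sqrt v}4\,\mathbb E|B_\tau|+O(v).$$
Substitute $v=\sigma^2\tau(1+o(1))$ and $\mathbb E|B_\tau|\to\sqrt{2/\pi}$. □

## IV. Rates and Higher Orders

The bounds in Lemmas 1–3 hold for every $\tau\in(0,\tau_0)$. The limit, however, is identified by compactness, so the argument gives no rate of convergence in (3), and Theorem 1 asserts none. A polynomial rate in Wasserstein distance, for the posterior mean given noiseless leaves, is proved in [4, Corollary 4]. The higher-order expansions announced in [5, Section IV] are separate from Theorem 1 and are not treated here.
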